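# The Length of the Bayesian Feature Selection Path in High Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian feature selection depends on a penalty that is hard to fix in advance, so one often reports the posterior probability of each feature as a function of the penalty. Fisher and Mehta approximate this path for L2 penalized regression in a fixed number of steps. Here, we determine how complicated the exact path can be in their model, which has a Gaussian slab, a flat prior on subsets and unknown noise variance. Let $n$ be the sample size. When the penalty exceeds a sufficiently large constant multiple of their threshold $\lambda^*$, the worst-case length of the path is of order $n^{1/4}$ for one feature and $n^{1/3}$ for all features in the maximum norm. In the same regime, a grid of penalties chosen before seeing the response needs order $n^{1/2}$ points. The orders $n^{1/4}$ and $n^{1/3}$ are attained with probability at least $0.99$ by Gaussian linear models with well-conditioned designs. For unrestricted penalties, both worst-case lengths are of order $n^{1/2}$ per doubling of the penalty. All upper bounds hold for any number of features.

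## I. Introduction

Regression problems in genomics often have far more candidate features than samples. A Bayesian analysis gives each feature a posterior probability of being relevant, and these probabilities are used to rank and screen the features [1]. They depend on the prior variance of the coefficients or, equivalently, on an L2 penalty $\lambda$. It is therefore common to study a whole path of posteriors [2, 3].

Fisher and Mehta [3] introduced a fast method for computing such a path, the Bayesian Ising Approximation (BIA). It expands the log posterior to second order in $1/\lambda$. The expansion is intended for $\lambda\gg\lambda^*=n(1+pr)$, where $p$ is the number of features and $r$ is their root-mean-squared correlation. A mean field recursion then advances $1/\lambda$ in steps of $0.05/\lambda^*$, so twenty steps cover the strongly regularized regime for any $n$ and $p$. One could improve the calculation at each step, even to the point of making it exact. How many steps would still be needed?

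Questions of this kind are well studied for penalized point estimates. The LASSO path can have exponentially many linear pieces [4], although it has polynomially many after a small random perturbation of the design [5]. There are also bounds on the grids needed to approximate the solutions of convex problems [6]. These results do not apply to posterior probabilities, which average over $2^p$ models. The closest result for averages comes from simulated annealing. Štefankovič, Vempala and Vigoda [7] showed that an adaptive cooling schedule needs only about the square root of the number of steps of a fixed one. We adapt their convexity argument to bound the length of the feature selection path by a multiple of $n^{1/2}$ per doubling of $\lambda$. We know of no earlier matching example or sharper bound for this path.

Here, we show that strong regularization lowers this exponent, and we find the exact exponents. The table gives the worst-case order of the number of grid points needed for a fixed small accuracy. Every entry is both an upper and a lower bound, and $C_0$ is a large absolute constant.

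| Quantity to be tracked | $\lambda\ge C_0\lambda^*$ | Any interval $[\lambda,2\lambda]$ |
|---|---|---|
| One feature | $n^{1/4}$ | $n^{1/2}$ |
| All features | $n^{1/3}$ | $n^{1/2}$ |
| All features, grid chosen before seeing the response | $n^{1/2}$ | not considered |

Thus no fixed number of steps suffices, even when $\lambda$ is an arbitrarily large fixed multiple of $\lambda^*$. On the other hand, the number of steps never has to grow with $p$.

Our proof for the strongly regularized regime combines two known tools. One is the Gaussian decomposition of a spin system used by Bauerschmidt and Bodineau [8], and for regression by Montanari and Wu [9]. The other is the fact that suitable nonlinear maps increase the $L^1$ norm of a second derivative by at most a constant factor [10, 11]. We apply this fact to a Langevin diffusion that is driven by the same noise at every penalty.

Section II describes the model. Section III states the upper bounds and their consequences for computation. Section IV gives the matching examples. The proofs of the theorems are in the Appendix.

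## II. Bayesian Linear Regression

We use the model of [3], with the hyperparameters of the noise prior set to zero as in the BIA. There are $n\ge3$ samples and $p\ge2$ features. The response $\mathbf y$ and the columns of the design $X$ are centered and have squared norm $n$. Write

$$R=X^TX/n,\qquad \rho=X^T\mathbf y/n,\qquad t=n/\lambda .$$

The likelihood is $\mathbf y\sim\mathcal N(X\beta,\sigma^2I)$. The set $S$ of relevant features has a flat prior. Coefficients in $S$ are independent $\mathcal N(0,\sigma^2/\lambda)$ variables, the other coefficients are zero, and $P(\sigma^2)\propto1/\sigma^2$. The posterior weight of $S$ is

$$W(S)=\det(I+tR_S)^{-1/2}\,E_S^{-n/2},\qquad E_S=1-t\rho_S^T(I+tR_S)^{-1}\rho_S . \tag{1}$$

With $U=X/\sqrt n$ and $v=\mathbf y/\sqrt n$, we also have $E_S=v^T(I+tU_SU_S^T)^{-1}v$. Hence $(1+t\|R\|)^{-1}\le E_S\le1$. We write $P_j(\lambda)$ for the posterior probability that $j\in S$.

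It is useful to keep the continuous parameters. Put $z_0=\sqrt n/\sigma$ and $z_j=\sqrt\lambda\,\beta_j/\sigma$, and let $z=(z_1,\dots,z_p)$. Their posterior law is proportional to

$$\exp\Big(\sqrt t\,z_0\,\rho^Tz-\frac t2z^TRz\Big)\,\nu_0(dz_0)\prod_{j=1}^p\nu(dz_j), \tag{2}$$

where $\nu=\frac12\delta_0+\frac12\mathcal N(0,1)$ and $\nu_0(dz_0)\propto z_0^{n-1}e^{-z_0^2/2}dz_0$ on $z_0>0$. Given $S$, the variable $z_0^2E_S$ is $\chi^2_n$. Given $S$ and $z_0$, the vector $z_S$ is Gaussian with mean $\sqrt t\,z_0(I+tR_S)^{-1}\rho_S$.

The posterior depends on the data only through $n$, $R$ and $\rho$. Any positive definite correlation matrix $R$ and any $\rho$ with $\rho^TR^{-1}\rho\le1$ arise from standardized data when $p\le n-2$. Indeed, $p+1$ unit vectors with these inner products fit in the space of centered vectors.

## III. The Length of the Path

### A. Strong regularization

For an interval $I$ of penalties, define

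$$\ell_j(I)=\sup\sum_k|P_j(\lambda_{k+1})-P_j(\lambda_k)|,\qquad \ell_{\rm all}(I)=\sup\sum_k\max_j|P_j(\lambda_{k+1})-P_j(\lambda_k)|,$$

where the suprema are over finite increasing sequences in $I$.

Let $|R|$ be the matrix of absolute correlations, and let $\lambda_0=n\,\|\,|R|\,\|$, using the operator norm. Since $\|\,|R|\,\|\le1+\|R-I\|_F\le1+pr$, we have $n\le\lambda_0\le\lambda^*$. Our main result holds above a multiple of the smaller scale $\lambda_0$.

**Theorem 1.** *There are absolute constants $C_0$ and $C$ such that, for every standardized dataset and $I=[C_0\lambda_0,\infty)$:*

*(a) $\sum_j\ell_j(I)^4\le Cn$. In particular, $\ell_j(I)\le Cn^{1/4}$ for each $j$.*

*(b) $\ell_{\rm all}(I)\le Cn^{1/3}$.*

*(c) For $\lambda,\lambda'\in I$,*

$$\|P(\lambda)-P(\lambda')\|_2\le C\sqrt n\,\Big|\sqrt{\lambda_0/\lambda}-\sqrt{\lambda_0/\lambda'}\Big| .$$

### B. Arbitrary penalties

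The next bound needs no condition on the penalty.

**Theorem 2.** *For every standardized dataset and all $0<\lambda_1<\lambda_2$,*

$$\ell_{\rm all}([\lambda_1,\lambda_2])\le\frac{\sqrt n}{4}\Big(2+\log\frac{\lambda_2}{\lambda_1}\Big).$$

### C. Computing the feature selection path

A *grid of accuracy $\delta$* is a partition of $I$ into intervals, on each of which every tracked probability varies by at most $\delta$.

**Corollary.** *For $0<\delta\le0.1$ and large $n$, the worst-case number of intervals in a smallest grid of accuracy $\delta$ is of order $1/\delta$ times the corresponding entry of the table in Section I. The same holds if $C_0$ is replaced by any larger constant, with the implied constants depending on it.*

*Proof.* Cutting a path of length $\ell$ into pieces of length at most $\delta$ takes at most $1+\ell/\delta$ intervals. Theorems 1(a), 1(b) and 2 therefore give the upper bounds in the first two rows. For the last row, Theorem 1(c) allows equal steps of order $\delta/\sqrt n$ in $\sqrt{\lambda_0/\lambda}$, a quantity that does not depend on $\mathbf y$.

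Conversely, if a tracked probability changes by $0.3$ across an interval, that interval contains at least $0.3/\delta-1\ge0.2/\delta$ grid points in its interior. Theorems 3 and 5 below supply the required numbers of such intervals, with disjoint interiors. Theorem 4 supplies order $\sqrt n$ such intervals, each for a different response on the same design. ∎

### D. Remarks

A rough count explains the exponents. Under strong regularization, a probability is near one when the feature's local field is large, and it dips to about one half when the field crosses zero. The squared fields have a total budget of order $n$. To produce $K$ separate dips, each of $K$ fields must range over an interval of length about $K$, which costs $K^3$. To pass these dips on to a single feature through weak correlations, each must be repeated by about $K$ features, which costs $K^4$.

The examples also limit higher order expansions. In Theorem 3(a), a rational function of $1/\lambda$ that stays within $0.1$ of the exact probability must cross $3/4$ at least $cn^{1/4}$ times. Its degree is therefore at least $cn^{1/4}$. This applies to truncated series for $P_j$ and to their Padé approximants. It does not apply to a self-consistent solution of mean field equations, which need not be rational.

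## IV. Examples

We say that a feature makes $m$ *swings* on $I$ if there are $m+1$ increasing penalties in $I$ at which its probability is alternately at least $0.9$ and at most $0.6$.

In the first two examples, $t_0>0$ is any sufficiently small fixed number and

$$I_0=[\,n/(2t_0),\ n/t_0\,].$$

The designs have $\lambda^*\le2n$, so $\lambda\ge\lambda^*/(4t_0)$ throughout $I_0$. The regularization can thus be any large multiple of $\lambda^*$.

### A. Weakly correlated features with a noisy response

The first design has one strong feature, many probes that are weakly correlated with it, and a reader that is weakly correlated with the probes. As the penalty decreases, the coefficient of the strong feature grows and cancels the signal of each group of probes in turn. The reader responds to every cancellation.

**Theorem 3.** *For every sufficiently small $t_0$ there is $c>0$ such that the following holds for all large $n$. For each of (a) and (b), there are a design with $\lambda^*\le2n$ and $\frac12I\preceq R\preceq\frac32I$, and a vector $\beta^0$, such that the statement holds with probability at least $0.99$ when the response is drawn from $\mathcal N(X\beta^0,I_n)$ and then standardized.*

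*(a) One feature makes at least $cn^{1/4}$ swings on $I_0$.*

*(b) There are $m\ge cn^{1/3}$ features $j_1,\dots,j_m$ and penalties $\lambda_1,\dots,\lambda_m\in I_0$ such that $P_{j_k}(\lambda_k)\le0.6$ and $P_{j_l}(\lambda_k)\ge0.9$ for all $l\ne k$.*

In case (b), selecting the features with probability above $3/4$ gives at least $cn^{1/3}$ different sets within one doubling of the penalty.

### B. Two features

A single dip can be very narrow, and the response determines where it lies.

**Theorem 4.** *For every sufficiently small $t_0$ there is $C'$ such that the following holds for all large $n$. Take two features with correlation $1/2$, so that $\lambda^*=2n$. For each $\lambda_1\in I_0$ there is a response for which $P_2(\lambda_1)\le0.6$, while $P_2(\lambda)\ge0.9$ at every $\lambda\in I_0$ with $|\lambda/\lambda_1-1|\ge C'/\sqrt n$.*

A recursion whose step is a fixed fraction of $1/\lambda^*$ can miss this dip entirely, even if every value that it computes is exact.

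### C. Groups of negatively correlated features

The last design consists of groups that enter the model abruptly, as in a first order phase transition. A reader records the parity of the number of groups that have entered. The response in this example is deterministic.

**Theorem 5.** *There are absolute constants $T>1$ and $c>0$ such that, for all large $n$, some standardized dataset with $p<n$ and $\lambda_0\le2n$ has a feature that makes at least $c\sqrt n$ swings on $[n/T^2,\,n/T]$.*

This interval spans a bounded number of doublings, so one of them contains order $\sqrt n$ swings. Hence Theorem 2 is sharp even for one feature. The example also shows that the scale $\lambda_0$ in Theorem 1 is correct up to a constant factor.

## V. Discussion

To summarize, the worst-case complexity of the Bayesian feature selection path is governed by the sample size. Strong regularization reduces the length of a single feature's path from order $n^{1/2}$ to order $n^{1/4}$, and that of the whole path to order $n^{1/3}$. For methods like the BIA, the step size must shrink with $n$ if accuracy is required for all data. Steps of order $n^{-1/2}$ in $\sqrt{\lambda_0/\lambda}$ are necessary and sufficient in the strongly regularized regime when the grid is fixed in advance.

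These are worst-case statements with unoptimized constants, and typical paths may be much simpler. We have shown that a grid of order $n^{1/3}$ exists, but not that it can be found with that many evaluations of the posterior. We also do not know at what multiple of $\lambda_0$ the exponents change, or whether $\|\,|R|\,\|$ can be replaced by $\|R\|$ in Theorem 1.

## Appendix

The letter $C$ and the notation $O(\cdot)$ denote absolute constants, which may change from line to line. We use the Brascamp–Lieb inequality [12] in the following form: a probability density $e^{-V}$ on a convex set with $\nabla^2V\succeq\alpha I$ satisfies $\operatorname{Var}g\le\alpha^{-1}\mathbb E\|\nabla g\|^2$.

### A. Functions of one coordinate

After normalization, the measure $e^{az-\kappa z^2/2}\nu(dz)$ gives the event $z\ne0$ probability $q_\kappa(a)$ and has mean $m_\kappa(a)$, where

$$q_\kappa(a)=\Big(1+\sqrt{1+\kappa}\,e^{-a^2/(2(1+\kappa))}\Big)^{-1},\qquad m_\kappa(a)=\frac{a\,q_\kappa(a)}{1+\kappa}.$$

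For $0\le\kappa\le1$, these formulas give

$$1-\sqrt2\,e^{-a^2/4}\le q_\kappa(a)\le\tfrac12+\tfrac18a^2,\qquad 0<m_\kappa'\le2. \tag{S1}$$

Let $\mu_\kappa(a)$ be the mean of the normalized measure $e^{az-\kappa z^2/2}\nu_0(dz)$. Then $\mu_\kappa(0)\le\sqrt n$. Its derivative is a variance, so $0<\mu_\kappa'\le1$ by Brascamp–Lieb.

**Lemma 1.** *There is an absolute constant $C_1\ge2$ such that $\|g'\|_\infty+\|g''\|_{L^1(\mathbb R)}\le C_1$ for $g=q_\kappa,m_\kappa,\mu_\kappa$ and $0\le\kappa\le1$.*

*Proof.* The function $1-q_\kappa$ and its first two derivatives have Gaussian decay, uniformly in $\kappa$. This settles $q_\kappa$ and $m_\kappa$.

For $\mu_\kappa$, it suffices to show $\mu_\kappa''\ge0$, since then $\|\mu_\kappa''\|_{L^1}\le1$. Write the tilted density as $e^{-V}$. The derivative $V'(z)=(1+\kappa)z-a-(n-1)/z$ is concave. Let $k_1,k_2,k_3$ be the first three cumulants, so that $k_3=\mu_\kappa''(a)$. The quadratic

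$$\pi(z)=(z-k_1)^2-(k_3/k_2)(z-k_1)-k_2$$

is orthogonal to affine functions, and so has two roots in $(0,\infty)$. Let $l$ be the affine function that agrees with $V'$ at these roots. Concavity gives $(V'-l)\pi\le0$. Integrating by parts, $-k_3/k_2=\mathbb E\pi'=\mathbb E[V'\pi]\le0$. ∎

For $f\in C^2[0,x_0]$, define the seminorm

$$[f]=|f'(0)|+\int_0^{x_0}|f''|.$$

Note that $\|f'\|_\infty\le[f]$. The first part of the next lemma is a one-dimensional version of the composition estimates in [10, 11].

**Lemma 2.** *If $g\in C^2(\mathbb R)$, then $[g\circ f]\le(\|g'\|_\infty+\|g''\|_{L^1})[f]$. If $0\le f\le1$, then $\int f'^2\le[f]$.*

*Proof.* For any $C^1$ function $\gamma$ that is bounded on the range of $f$ by $\gamma_{\max}$ in absolute value, integration by parts gives

$$\int\gamma'(f)f'^2\le\gamma_{\max}\Big(|f'(0)|+|f'(x_0)|+\int|f''|\Big)\le2\gamma_{\max}[f].$$

For the first claim, take $\gamma(a)=\int_{-\infty}^a|g''|-\frac12\|g''\|_{L^1}$ and use $(g\circ f)''=g'(f)f''+g''(f)f'^2$. For the second, take $\gamma(a)=a-\frac12$. ∎

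### B. Gaussian decomposition

Set $x=\sqrt{\lambda_0/\lambda}$ and $\mathbf z=(z_0,z)$. The exponent in (2) is $\frac12\mathbf z^TQ(x)\mathbf z$, where

$$Q(x)=xQ_1+x^2Q_2,\qquad Q_1=\sqrt{\frac n{\lambda_0}}\begin{pmatrix}0&\rho^T\\\rho&0\end{pmatrix},\qquad Q_2=-\frac n{\lambda_0}\begin{pmatrix}0&0\\0&R\end{pmatrix}.$$

Since $\|\rho\|^2\le\|R\|\le\lambda_0/n$, both $|Q_1|$ and $|Q_2|$ have operator norm at most one. The ranges of $Q_1$ and $Q_2$ lie in $\mathbb R\oplus\operatorname{range}(R)$, which has dimension at most $n$.

Fix $\kappa=1/(8C_1)$, $x_0=\kappa/4$ and $C_0=x_0^{-2}$. For $0\le x\le x_0$ we have $\|Q(x)\|\le\kappa/2$. Thus $M(x)=\kappa I+Q(x)$ has its spectrum in $[\kappa/2,3\kappa/2]$.

Introduce $\varphi\mid\mathbf z\sim\mathcal N(M\mathbf z,M)$. The joint law is proportional to

$$\exp\Big(-\tfrac12\varphi^TM^{-1}\varphi+\varphi^T\mathbf z-\tfrac\kappa2\|\mathbf z\|^2\Big)\,d\varphi\;\nu_0(dz_0)\prod_j\nu(dz_j).$$

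Given $\varphi$, the coordinates of $\mathbf z$ are independent, with mean vector

$$\mathbf m(\varphi)=\big(\mu_\kappa(\varphi_0),m_\kappa(\varphi_1),\dots,m_\kappa(\varphi_p)\big).$$

In particular, $P_j=\mathbb E\,q_\kappa(\varphi_j)$.

The marginal density $e^{-\Psi}$ of $\varphi$ satisfies $\nabla\Psi=M^{-1}\varphi-\mathbf m(\varphi)$. Hence $\nabla^2\Psi\succeq(2/(3\kappa)-2)I\succeq I$. The conditional variances of the coordinates of $\mathbf z$ are at most $2$, and $\mathbf m$ is $2$-Lipschitz. The law of total variance and Brascamp–Lieb therefore give

$$\operatorname{Cov}(\mathbf z)\preceq6I\qquad\text{for }\lambda\ge C_0\lambda_0. \tag{S2}$$

### C. Proof of Theorem 1

*A common diffusion.* Let $\mathcal B_s$ be a standard Brownian motion in $\mathbb R^{p+1}$, and put $G_s=\sqrt2\int_0^se^{-(s-u)}d\mathcal B_u$. This is a centered Gaussian vector with covariance at most $I$. For every $x\in[0,x_0]$, using the same $G$, solve

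$$\varphi_s(x)=\int_0^se^{-(s-u)}M(x)\,\mathbf m(\varphi_u(x))\,du+M(x)^{1/2}G_s . \tag{S3}$$

For fixed $x$, this is the Langevin diffusion $d\varphi=-M\nabla\Psi\,ds+(2M)^{1/2}d\mathcal B$, with invariant density $e^{-\Psi}$. Since $2\|M\|<1$, two solutions driven by the same noise approach each other exponentially. Therefore

$$\mathbb E\,q_\kappa(\varphi_{s,j}(x))\longrightarrow P_j\qquad\text{as }s\to\infty. \tag{S4}$$

For each continuous path $G$, equation (S3) is an ordinary differential equation for $\varphi_s-M^{1/2}G_s$. Its solution is smooth in $x$, with derivatives that are continuous in $(s,x)$.

For a vector of functions, write $[\mathbf f]=(\sum_i[f_i]^2)^{1/2}$. We will show that

$$\sup_s\mathbb E[\varphi_s]^2\le Cn. \tag{S5}$$

*The drift.* A constant matrix $A$ satisfies $[A\mathbf f]\le\|\,|A|\,\|\,[\mathbf f]$. If $f(0)=0$, then $(xf)''=2f'+xf''$ gives $[xf]\le3x_0[f]$, and hence $[x^2f]\le9x_0^2[f]$. Also, $\kappa+3x_0+9x_0^2\le2\kappa$.

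Split $\mathbf m(\varphi_u(x))$ into its value $\mathbf m_u^0$ at $x=0$ and a remainder. By Lemmas 1 and 2,

$$[M\,\mathbf m(\varphi_u)]\le2\kappa C_1[\varphi_u]+Y_u=\tfrac14[\varphi_u]+Y_u,\qquad Y_u=\|Q_1\mathbf m_u^0\|+2x_0\|Q_2\mathbf m_u^0\|.$$

At $x=0$ we have $M=\kappa I$, so the coordinates in (S3) evolve independently. The bounds $|m_\kappa(a)|\le2|a|$ and $|\mu_\kappa(a)|\le\sqrt n+|a|$, together with $2\kappa<1$, show that coordinate $0$ of $\mathbf m_u^0$ has second moment at most $Cn$. They also show that every other coordinate has second moment at most $C$. Those coordinates have mean zero, because $m_\kappa$ is odd. Consequently,

$$\mathbb E\|Q_i\mathbf m_u^0\|^2\le Cn+C\|Q_i\|_F^2\le Cn\qquad(i=1,2),$$

where the last step uses $\operatorname{rank}Q_i\le n$. Thus $\mathbb EY_u^2\le Cn$.

*The noise.* Expand $M^{1/2}=\sqrt\kappa\sum_k\binom{1/2}k(Q/\kappa)^k$. Because $\|Q/\kappa\|\le\frac12$, the first two $x$-derivatives of $M^{1/2}$ have operator norm at most $C$. They also have rank at most $n$. For $Z_s=[M^{1/2}G_s]$, Cauchy–Schwarz gives

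$$\mathbb EZ_s^2\le2\|(M^{1/2})'(0)\|_F^2+2x_0\int_0^{x_0}\|(M^{1/2})''\|_F^2\,dx\le Cn.$$

*Combining the bounds.* Equation (S3) now implies

$$[\varphi_s]\le Z_s+\int_0^se^{-(s-u)}\big(\tfrac14[\varphi_u]+Y_u\big)du.$$

Gronwall's inequality, applied along each path, gives

$$[\varphi_s]\le Z_s+\int_0^se^{-3(s-u)/4}\big(Y_u+\tfrac14Z_u\big)du.$$

Taking $L^2$ norms proves (S5).

*Lengths.* Let $f_j(x)=q_\kappa(\varphi_{s,j}(x))$. By Lemmas 1 and 2, $\mathbb E\sum_j[f_j]^2\le Cn$. Lemma 2 also gives $\int f_j'^2\le[f_j]$, and so $\int|f_j'|^3\le[f_j]^2$. Since $x_0\le1$, Hölder's inequality yields

$$\Big(\int|f_j'|\Big)^4\le[f_j]^2,\qquad \Big(\int\max_j|f_j'|\Big)^3\le\sum_j[f_j]^2,\qquad \sup_x\sum_jf_j'(x)^2\le\sum_j[f_j]^2 .$$

These inequalities bound the increments of $\mathbf f$ along any finite partitions. Take expectations, apply Jensen's inequality, and let $s\to\infty$ using (S4). Taking suprema over the partitions proves (a) and (b). The third inequality proves (c) in the same way. ∎

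### D. Proof of Theorem 2

Let $\theta=\log t$ and $\mathcal L_S=\log W(S)$, with dots denoting derivatives in $\theta$. Let $\gamma_i$ be the $n$ eigenvalues of $U_SU_S^T$, and let $v_i$ be the coordinates of $v$ in an orthonormal eigenbasis. Put

$$g_i=\frac{t\gamma_i}{1+t\gamma_i}\in[0,1],\qquad \pi_i=\frac{v_i^2(1-g_i)}{E_S}.$$

The $\pi_i$ form a probability vector. Differentiating (1),

$$\dot{\mathcal L}_S=-\frac12\sum_ig_i+\frac n2\mathbb E_\pi g,\qquad \ddot{\mathcal L}_S=-\frac12\sum_ig_i(1-g_i)+\frac n2\big(\mathbb E_\pi[g(1-g)]-\operatorname{Var}_\pi g\big).$$

Hence $|\dot{\mathcal L}_S|\le n/2$ and $\ddot{\mathcal L}_S\ge-n/4$.

The function $\log\sum_SW(S)$ has first derivative $\mathbb E\dot{\mathcal L}_S$ and second derivative $\operatorname{Var}\dot{\mathcal L}_S+\mathbb E\ddot{\mathcal L}_S$, where the moments are taken under the posterior. On an interval of length $\Theta=\log(\lambda_2/\lambda_1)$, it follows that

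$$\int\operatorname{Var}\dot{\mathcal L}_S\,d\theta\le n+n\Theta/4 .$$

Moreover, $|\dot P_j|=|\operatorname{Cov}(1_{j\in S},\dot{\mathcal L}_S)|\le\frac12(\operatorname{Var}\dot{\mathcal L}_S)^{1/2}$ for every $j$. By Cauchy–Schwarz,

$$\ell_{\rm all}\le\tfrac12\sqrt{\Theta(n+n\Theta/4)}\le\tfrac14\sqrt n\,(2+\Theta).\qquad∎$$

### E. Proof of Theorem 3

*Construction.* The features are a strong feature $\mathsf d$, a reader $*$, and probes $(k,i)$ with $1\le k\le K$ and $1\le i\le N$. Take $K$ divisible by four. Let the signs $\epsilon_k$ repeat the pattern $+,-,-,+$, so that $\sum_k\epsilon_k=\sum_kk\epsilon_k=0$. The only nonzero correlations between distinct features are

$$R_{\mathsf d,(k,i)}=w,\qquad R_{*,(k,i)}=\epsilon_kw,\qquad w=\frac1{4\sqrt{KN}} .$$

Then $\|R-I\|_F=\frac12$, which gives the stated bounds on $R$ and $\lambda^*$. Let $\beta^0=R^{-1}h$, where

$$h_{\mathsf d}=1,\qquad h_*=0,\qquad h_{k,i}=wc_k,\qquad c_k=t_0\Big(\frac54+\frac k{2K}\Big).$$

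For (b), take $N=1$. For (a), take $N=K\lceil\Gamma/t_0\rceil^2$. In both cases let $K$ be the largest multiple of four such that

$$K^3N\le t_0^3n/(32D_0)^2. \tag{S6}$$

Here $\Gamma$ and $D_0\ge10$ are large absolute constants, chosen below. The constants $C$ do not depend on them. For fixed $t_0$, $K$ is of order $n^{1/4}$ in (a) and $n^{1/3}$ in (b), and $p=O(\sqrt n)$.

Let $\tilde{\mathbf y}$ be the centered response before rescaling. Then

$$\rho_j=(\sqrt n\,h_j+\xi_j)/\|\tilde{\mathbf y}\|,\qquad \xi\sim\mathcal N(0,R).$$

The variables $\xi_{k,i}$ are independent, and $\|X\beta^0\|^2=nh^TR^{-1}h\le17n/8$. For large $n$, the following hold together with probability at least $0.99$:

- $\frac12\sqrt n\le\|\tilde{\mathbf y}\|\le3\sqrt n$.
- Each of $\xi_{\mathsf d}$, $\xi_*$ and $w\sum_{k,i}\epsilon_k\xi_{k,i}$ has absolute value at most $4$.
- In case (a), $\sum_i\xi_{k,i}^2\le2N$ for every $k$.
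- In case (b), $|\xi_{k,1}|\le1$ for at least half of the indices $k$.

Fix such a response. Brackets $\langle\cdot\rangle$ denote posterior expectations at $t\in[t_0,2t_0]$. For small $t_0$, the bound (S2) applies.

*Local fields.* Define

$$a_j=\sqrt t\,z_0\rho_j-t\sum_{l\ne j}R_{jl}z_l,\qquad b(a)=a\,(1-q_t(a)).$$

Conditioning on all the other coordinates in (2) gives

$$P_j=\langle q_t(a_j)\rangle,\qquad(1+t)\langle z_j\rangle=\langle a_j\rangle-\langle b(a_j)\rangle . \tag{S7}$$

By (S2), $\operatorname{Var}a_j\le Ct$. The function $b$ is odd and $C$-Lipschitz, and it satisfies $|b(a)|\le C/(1+a^2)$ and $b(1)\ge\frac13$.

Put $\bar\tau=\langle z_0\rangle/\|\tilde{\mathbf y}\|$ and $H=\sqrt{tn}\,\bar\tau$. The conditional laws after (2) give $\sqrt{n-1}\le\langle z_0\rangle\le\sqrt{2n}$. Hence $\frac14\le\bar\tau\le3$ and $\|\langle z\rangle\|\le\sqrt t\,\|\rho\|\langle z_0\rangle\le CH$.

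*The strong feature.* We have

$$\langle a_{\mathsf d}\rangle=H+\sqrt t\,\bar\tau\xi_{\mathsf d}-tw\sum_{k,i}\langle z_{k,i}\rangle=H(1+O(t))+O(1).$$

By (S7), the continuous function $\psi(t)=t\langle z_{\mathsf d}\rangle/H$ equals $t(1+O(t)+o(1))$ as $n\to\infty$. For small $t_0$ and large $n$, this gives $\psi(t_0)\le1.1t_0$ and $\psi(2t_0)\ge1.9t_0$.

*The probes.* Their mean fields are

$$\langle a_{k,i}\rangle=A_k+\sqrt t\,\bar\tau\xi_{k,i}-tw\epsilon_k\langle z_*\rangle,\qquad A_k=Hw(c_k-\psi). \tag{S8}$$

At each $t$, the $A_k$ form an arithmetic progression with spacing $D=Hwt_0/(2K)$. By (S6), $D\ge D_0$. The bounds on $\psi$ imply $A_k(t_0)>1$ and $A_k(2t_0)<-1$ for every $k$.

Let $t_k^+$, $t_k^0$ and $t_k^-$ be the first values of $t$ at which $A_k$ equals $1$, $0$ and $-1$. Since $D>2$,

$$t_k^+<t_k^0<t_k^-<t_{k+1}^+ .$$

*The reader.* Its mean field is $\langle a_*\rangle=\sqrt t\,\bar\tau\xi_*-tw\sum_{k,i}\epsilon_k\langle z_{k,i}\rangle$. Insert (S7) and (S8). The terms $A_k$ cancel, because $\sum_k\epsilon_kA_k=0$. This leaves

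$$\langle a_*\rangle=\Sigma+O(\sqrt t)+\frac{t^2\langle z_*\rangle}{16(1+t)},\qquad \Sigma=\frac{tw}{1+t}\sum_{k,i}\epsilon_k\langle b(a_{k,i})\rangle .$$

Since $|\langle z_*\rangle|\le|\langle a_*\rangle|+C$, we obtain

$$|\langle a_*\rangle-\Sigma|\le Ct^2|\Sigma|+C\sqrt t . \tag{S9}$$

Boundedness of $b$ gives $|\Sigma|\le Ct/w$, so $w|\langle z_*\rangle|\le C$. Returning to (S8),

$$\big\langle(a_{k,i}-A_k)^2\big\rangle\le Ct\,(1+\xi_{k,i}^2). \tag{S10}$$

*Proof of (b).* Consider only the probes with $|\xi_{k,1}|\le1$. At $t_k^0$ we have $A_k=0$, so (S1) and (S10) give $P_{k,1}\le\frac12+Ct\le0.6$. At the same point, $|A_l|\ge10$ for all $l\ne k$. Chebyshev's inequality, (S10) and (S1) then give $P_{l,1}\ge0.9$ for each other such probe, provided $t_0$ is small. There are at least $K/2$ such probes.

*Proof of (a).* At $t_k^\pm$, the Lipschitz bound on $b$ and (S10) give

$$\frac1N\sum_i\langle b(a_{k,i})\rangle=\pm b(1)+O(\sqrt t).$$

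For $l\ne k$ we have $|A_l|\ge D_0|l-k|/2$. The decay of $b$ implies $|b(A+Z)|\le C(1+Z^2)/(1+A^2)$ for all real $A$ and $Z$. Thus (S10) yields

$$\sum_{l\ne k}\frac1N\sum_i|\langle b(a_{l,i})\rangle|\le\sum_{l\ne k}\frac C{1+A_l^2}\le\frac C{D_0^2}.$$

Choose $D_0$ large and $t_0$ small, so that the two errors total at most $1/12$. Since $twN=\frac t4\sqrt{N/K}\ge\Gamma/4$, we get $\pm\epsilon_k\Sigma\ge\Gamma/32$ at $t_k^\pm$. For large $\Gamma$, (S9) gives $\pm\epsilon_k\langle a_*\rangle\ge10$.

Now use $\operatorname{Var}a_*\le Ct$ and (S1). At both $t_k^+$ and $t_k^-$ we have $P_*\ge0.9$. Between these points $\langle a_*\rangle$ changes sign, and $P_*\le0.6$ where it vanishes. The reader therefore makes at least $2K$ swings. ∎

### F. Proof of Theorem 4

Let $t_1=n/\lambda_1$, $\rho_1=\frac12$ and $\rho_2=t_1/(4(1+t_1))$. Then $\rho^TR^{-1}\rho<1$, so these correlations can be realized.

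Since $\rho_2\le\frac14$, both $E_\emptyset$ and $E_{\{2\}}$ exceed $E_{\{1\}}$ by at least a constant multiple of $t_0$. By (1), the two models that omit feature 1 have probability $o(1)$, uniformly on $I_0$.

For the other two models, set $\Delta=1+t-t^2/(4(1+t))\in[1,2]$. A Schur complement calculation gives

$$\frac{W(\{1,2\})}{W(\{1\})}=\Delta^{-1/2}\Big(\frac{E_{\{1\}}}{E_{\{1,2\}}}\Big)^{n/2},\qquad E_{\{1\}}-E_{\{1,2\}}=\frac t{16\Delta}\Big(\frac{t_1}{1+t_1}-\frac t{1+t}\Big)^2 .$$

At $t=t_1$ the ratio of weights is at most one, so $P_2\le\frac12+o(1)$. For general $t\in[t_0,2t_0]$ it is at least $2^{-1/2}\exp\big(nt_0(t-t_1)^2/C\big)$. Since $|t-t_1|=t\,|\lambda/\lambda_1-1|$, the theorem follows. ∎

### G. Proof of Theorem 5

We choose a large absolute constant $B$, then a large $T$, then a small $c_0>0$, and finally let $n$ be large. The constants $C$ do not depend on these choices.

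*Construction.* Let $K$ be the largest even integer below $c_0\sqrt n$, and put $N=BK$, with $B$ an integer. There are $K$ groups of $N$ features, and a reader $*$. Distinct features have correlation $-1/(2N)$ within a group and zero between groups. For a feature $(k,i)$ in group $k$, set

$$R_{*,(k,i)}=-(-1)^kw,\qquad w=\frac2N,\qquad \rho_{k,i}=0.8\sqrt{\frac{\log T}n}\Big(1+\frac k{100K}\Big),\qquad \rho_*=0 .$$

Each group block has smallest eigenvalue at least $\frac12$. The off-diagonal part of the reader's row has norm $2/\sqrt B\le\frac14$. Hence $R\succeq\frac14I$ and $\|\,|R|\,\|\le2$.

For small $c_0$ we have $p\le n/2$ and $4\|\rho\|^2\le10^{-3}$. The data therefore exist, and $E_S\ge1-10^{-3}$ for all $S$.

Throughout, $t\in[T,T^2]$ and $L=\log t$.

*One group.* Let $R_{\rm g}$ be a group block. Define the smooth convex function

$$f(\eta)=\frac1{NL}\log\int\exp\Big(\sqrt{tL}\,\eta\sum_iz_i-\frac t2z^TR_{\rm g}z\Big)\prod_{i=1}^N\nu(dz_i).$$

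**Lemma 3.** *If $T$ is large and $N\ge T$, then $|f'(\eta)|\le C(1+|\eta|)$ for all $\eta$. Moreover, there is $\eta_c\in[0.70,0.71]$, continuous in $t$, such that*

$$\big|f'(\eta)-2\eta\,1_{\eta>\eta_c}\big|\le0.01\qquad\text{whenever }\tfrac12\le\eta\le\tfrac32\text{ and }|\eta-\eta_c|\ge1/N .$$

*Proof.* Put $t'=t(1+1/(2N))$. Linearizing the term $(\sum_iz_i)^2$ with a Gaussian variable gives

$$e^{NLf(\eta)}=2^{-N}\,\mathbb E\,e^{NLJ(\omega)},\qquad \omega\sim\mathcal N\Big(\eta,\frac1{2NL}\Big),$$

where

$$J(\omega)=\frac1L\log\Big(1+(1+t')^{-1/2}\exp\frac{tL\omega^2}{2(1+t')}\Big).$$

Since $0\le J\le\omega^2/2+1$, we have $-C\le f(\eta)\le\eta^2+C$. Convexity then gives the first claim.

Let $\mathbb P_\eta$ have density proportional to $\exp\{NL[J(\omega)-(\omega-\eta)^2]\}$, so that $f'(\eta)=2(\mathbb E_\eta\omega-\eta)$. As $T\to\infty$, uniformly in $t$ and $N\ge T$,

$$J(\omega)=\tfrac12(\omega^2-1)_++o(1)(1+\omega^2).$$

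The limit of $J(\omega)-(\omega-\eta)^2$ is the maximum of the two parabolas

$$-(\omega-\eta)^2\qquad\text{and}\qquad\eta^2-\tfrac12-\tfrac12(\omega-2\eta)^2 .$$

Laplace's method gives $\mathbb E_\eta\min(|\omega-\eta|,|\omega-2\eta|)\to0$, uniformly for $\eta\in[\frac12,\frac32]$. Outside any fixed neighborhood of $\eta=1/\sqrt2$, only the higher parabola contributes. This proves the estimate there.

Near $1/\sqrt2$, the points $\eta$ and $2\eta$ lie on opposite sides of $1$ and away from it. Thus $f'(\eta)=2\eta\pi(\eta)+o(1)$, where $\pi(\eta)=\mathbb P_\eta(\omega>1)$. The log odds of $\pi$ have derivative

$$2NL\big(\mathbb E_\eta[\omega\mid\omega>1]-\mathbb E_\eta[\omega\mid\omega\le1]\big)>0 .$$

Define $\eta_c$ by $\pi(\eta_c)=\frac12$. It is continuous in $t$ and tends to $1/\sqrt2$.

While $10^{-3}\le\pi\le1-10^{-3}$, the two conditional means are $2\eta+o(1)$ and $\eta+o(1)$. The derivative is then at least $NL$. So $\pi$ leaves this range within distance $7/(NL)\le1/N$ of $\eta_c$, which proves the lemma. ∎

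*Integrating out the groups.* Write $z_0=\sqrt n\,\tau$ and $z_*=\sqrt{L/t}\,\zeta$. Given these variables, the groups are independent. Group $k$ contributes the factor $\exp\{NLf(\eta_k+(-1)^kw\zeta)\}$, where

$$\eta_k=\alpha_k\tau,\qquad \alpha_k=0.8\sqrt{\frac{\log T}L}\Big(1+\frac k{100K}\Big).$$

Since $n\tau^2E_S$ is $\chi_n^2$ given $S$, the event $\tau\in\mathcal J=[0.99,1.01]$ has probability $1-o(1)$, uniformly in $t$. We condition on this event. The $\eta_k$ then form an arithmetic progression in $[0.55,0.82]$ with spacing $d\in[\frac1{200K},\frac1{100K}]$.

For every $\Delta\ge0$,

$$\sum_k\big(f'(\eta_k+\Delta)-f'(\eta_k-\Delta)\big)\le C(1+K\Delta). \tag{S11}$$

Indeed, for $\Delta\le1$ the intervals $[\eta_k-\Delta,\eta_k+\Delta]$ cover any point at most $1+2\Delta/d$ times, and $f'$ is increasing and bounded on $[-1,2]$. For $\Delta>1$, each term is at most $C\Delta$.

*The reader given $\tau$.* The conditional odds that the reader is included are

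$$\mathcal R(\tau)=\sqrt{\frac L{2\pi t}}\int\exp\Big(-\frac L2\Big(1+\frac1t\Big)\zeta^2+\Phi(\zeta)\Big)d\zeta .$$

Here $\Phi$ is convex, $\Phi(0)=0$, and

$$\Phi'(\zeta)=2L\sum_k(-1)^kf'\big(\eta_k+(-1)^kw\zeta\big). \tag{S12}$$

At $\zeta=0$, the alternating sum lies in $[0,C]$, by monotonicity of $f'$. With (S11), this gives

$$|\Phi'(\zeta)|\le C_2L(1+|\zeta|/B) \tag{S13}$$

for an absolute constant $C_2\ge1$. Fix an integer $B\ge6402\,C_2$. Then (S13) implies $\mathcal R(\tau)\le t^C$ on $\mathcal J$.

Say that $\tau$ is in *position $k$*, for $1\le k<K$, if $\eta_c$ lies in the middle half of $[\eta_k,\eta_{k+1}]$. In that case all the $\eta_l$ are at least $1/(800K)$ from $\eta_c$. For $|\zeta|\le B/3200$, the shifts in (S12) are at most $1/(1600K)$. The shifted points keep their order and their side of $\eta_c$, and they stay at least $1/N$ from it.

Group the sum in (S12) into the pairs $(1,2),(3,4),\dots$. Each pair contributes a nonnegative amount.

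- **If $k$ is odd,** one pair straddles $\eta_c$. By Lemma 3 it contributes at least $1.3$, so $\Phi'(0)\ge2.6L$. Convexity gives $\Phi(\zeta)\ge\Phi'(0)\zeta$. For large $T$,
$$\mathcal R(\tau)\ge(1+t)^{-1/2}\exp\frac{\Phi'(0)^2}{2L(1+1/t)}\ge t .$$

- **If $k$ is even,** no pair straddles $\eta_c$. The sum is at most the total increase of $f'$ across the points on the left plus that across the points on the right. By Lemma 3 this is at most $0.04+2Kd\le0.1$. So $|\Phi'|\le0.2L$ for $|\zeta|\le B/3200$. For larger $|\zeta|$, (S13) gives $|\Phi'|\le L|\zeta|/2$. Hence $\Phi(\zeta)\le0.2L|\zeta|+L\zeta^2/4$, and
$$\mathcal R(\tau)\le2\sqrt2\,t^{-0.46}.$$

For large $T$, the reader's conditional probability is therefore at least $0.99$ in odd positions and at most $0.01$ in even positions.

*Concentration of $\tau$.* On $\mathcal J$, the density of $\tau$ is proportional to

$$\tau^{n-1}e^{-n\tau^2/2}\,e^{F(\tau)}\,(1+\mathcal R(\tau)),\qquad F(\tau)=NL\sum_kf(\alpha_k\tau).$$

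The function $F$ is convex. By (S11), $F'(\tau+1/K)-F'(\tau-1/K)\le CNL$. Let $\bar F(\tau)$ be the average of $F$ over $[\tau-1/K,\tau+1/K]$. Then

$$0\le\bar F-F\le CBL,\qquad \bar F''\le CBLK^2\le n/2,$$

where the last inequality holds for small $c_0$.

The density of $\tau$ is thus within a factor $C_T$ of a probability density whose negative logarithm has second derivative at least $n/2$. The factor $C_T$ depends on $B$ and $T$, but not on $c_0$ or $n$. Brascamp–Lieb gives $\operatorname{Var}(\tau\mid\tau\in\mathcal J)\le2C_T/n$. Let $\bar\tau(t)$ be the conditional mean, which is continuous in $t$.

*Counting swings.* At $t=T$, every $\alpha_k\bar\tau$ exceeds $0.79$. At $t=T^2$, every $\alpha_k\bar\tau$ is below $0.58$. For $1\le k<K$, let $t_k$ be the first point at which

$$\tfrac12(\alpha_k+\alpha_{k+1})\bar\tau=\eta_c .$$

These points exist by continuity, and $t_1<\dots<t_{K-1}$.

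At $t_k$, the variable $\tau$ is in position $k$ whenever $|\tau-\bar\tau|\le1/(800K)$. By Chebyshev's inequality, this fails with conditional probability at most $2C_T(800c_0)^2$, which is below $0.01$ for small $c_0$.

Consequently, at $t_k$ the reader has $P_*\ge0.9$ for odd $k$ and $P_*\le0.1$ for even $k$. It makes at least $K-2$ swings, which is of order $\sqrt n$. ∎
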